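# Exact Minimax Asymptotics for Linear Regression and Filtering With Bounded Ergodic Inputs (Reactive Noise)

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study linear regression and filtering when the observation noise is chosen by an opponent who knows the signal and sees the random inputs with a fixed delay $D\ge1$. Only the conditional second moment of the noise is bounded. The inputs are bounded and exogenous, and their law is known. For every stationary ergodic input whose $D$-step prediction error is nondegenerate, we find the exact asymptotic minimax risk of parameter estimation under truncated quadratic loss. We also find the exact minimax error of tracking a stable Gauss–Markov signal in the limit of slow drift. Both are determined by one set of information matrices, generated by moving-average noises of order $D-1$ with input-dependent coefficients. Without stationarity, consistent estimation is possible if and only if the smallest eigenvalue of the summed conditional covariances of the inputs diverges almost surely.**

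***Index Terms*—Arbitrary noise, filtering, instrumental variables, jamming, linear regression, minimax estimation.**

## I. Introduction

This paper deals with the recovery of a constant or slowly varying vector $\theta_t$ from the observations

$$y_t=\varphi_t^{\top}\theta_t+v_t,\qquad t=1,2,\ldots \tag{1}$$

where the inputs $\varphi_t\in\mathbb R^d$ are random and available, and no statistical model of the noise $v_t$ is given.

Randomness of the inputs can replace assumptions on the noise, an idea that goes back to Fisher [1]. Goldenshluger and Polyak [2] developed it for regression with arbitrary noise. Granichin [3] allowed the noise to depend on all past inputs. For independent, identically distributed inputs that are symmetric about their mean, he obtained the rate $1/n$ for regression and an upper bound on the error of a randomized filter.

Two questions remain. The first is how small the filtering error can be made. The second is what happens when the inputs are dependent, as they are whenever the regressor contains lagged values of a test signal. An opponent who has seen old inputs can then predict new ones and correlate the noise with them. The algorithms of [3] may become inconsistent, and the opponent's reaction time starts to matter.

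The main contribution of this paper is an asymptotically exact answer to both questions. It covers every finite delay and every bounded stationary ergodic input with a known law and a nondegenerate prediction error. We give the Cramér–Rao bound for regression and the Riccati equation for slow-drift filtering under reactive noise. No method can improve on them, and linear methods come arbitrarily close. A nearly worst noise has two main parts. A weak imitation of the signal masks whatever the opponent can predict, and a short moving average jams the rest.

The closest later work concerns semiparametric bandits, where the delay is one. Krishnamurthy, Wu, and Syrgkanis [4] center the inputs by their conditional means. Their bound yields consistency when the smallest eigenvalue of the centered Gram matrix grows faster than $\log n$, much as in the least-squares theory of Lai and Wei [5]. Those two papers allow closed-loop inputs, which we do not. For bounded exogenous inputs we remove the logarithm and show that the resulting condition is necessary. Kim, Kim, and Oh [6] obtain bounds of sharp order for independent inputs. Kim and Lavaei [7] treat identification under attacks that occur with probability below one half, whereas our opponent acts at every step.

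Several ideas used below are classical. Saddle points formed by a linear receiver and a Gaussian jammer are familiar from robust signal processing [8], [9]. Efficient instruments for multiperiod conditional moment restrictions were studied by Hansen [10]. In that theory the noise is unpredictable and the instruments are known in advance; here the roles are reversed.

Section II states the assumptions and defines the information matrices. Section III treats a constant parameter: Theorem 1 concerns consistency, Theorem 2 gives the minimax risk, and Theorem 3 evaluates it in special cases. Section IV gives the filtering result, Theorem 4. Section V contains examples, and the proofs are in the Appendix.

## II. Problem Formulation and Main Assumptions

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. Inequalities between symmetric matrices refer to their quadratic forms.

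Let $\{\mathcal F_t\}_{t\in\mathbb Z}$ be a filtration, completed by null sets, which describes the history of the input generator. The basic example is $\mathcal F_t=\sigma(\varphi_s,\ s\le t)$. Put $\mathcal F_\infty=\bigvee_t\mathcal F_t$. Let $U$ be a random element independent of $\mathcal F_\infty$. It contains the whole path $\{\theta_t\}$ and any private randomization of the opponent.

Fix an integer $D\ge1$ and a number $\sigma>0$. An estimate at time $n$ may use these constants, the law of the generator, $\mathcal F_n$, and $y_1,\ldots,y_n$. Our assumptions are as follows.

**A)** The input $\varphi_t$ is $\mathcal F_t$-measurable, and $\|\varphi_t\|\le C_\varphi<\infty$.

**B)** The noise $v_t$ is $\mathcal F_{t-D}\vee\sigma(U)$-measurable, and $\mathbb E\{v_t^2|\mathcal F_{t-D}\}\le\sigma^2$ a.s.

A noise satisfying B) is called *admissible*. Every deterministic sequence with $|v_t|\le\sigma$ is admissible. The delay considered in [3] is $D=1$. Define

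$$\Delta_t=\varphi_t-\mathbb E\{\varphi_t|\mathcal F_{t-D}\},\qquad B_t=\mathbb E\{\Delta_t\Delta_t^\top|\mathcal F_{t-D}\}.$$

All theorems except the first also use stationarity.

**C)** The probability space of the generator has an invertible ergodic measure-preserving map $T$ such that $\varphi_t=\varphi_0\circ T^t$ and $\mathcal F_t=T^{-t}\mathcal F_0$. Moreover, $B:=\mathbb E B_0>0$.

Under C), a sequence is called stationary if it has the form $x_t=x_0\circ T^t$. Consider all decompositions

$$\varphi_t=\psi_t+\sum_{k=0}^{D-1}\ell_{t,k}\,\xi_{t-k},\qquad \sum_{k=0}^{D-1}\ell_{t,k}^2\le\sigma^2\quad\text{a.s.} \tag{2}$$

Here $\psi_t,\xi_t\in\mathbb R^d$ and $\ell_{t,k}\in\mathbb R$ are stationary and square integrable, $\xi_t$ is $\mathcal F_t$-measurable, and $\psi_t,\ell_{t,k}$ are $\mathcal F_{t-D}$-measurable. The *information set* is

$$\mathcal J=\{\mathbb E\,\xi_0\xi_0^\top:\ \text{(2) holds}\}.$$

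In (2), $\psi_t$ is a part of the input known to the opponent, $\ell_{t,k}$ are the coefficients of a noise-shaping filter, and $\xi_t$ is the rest of the input after whitening.

The choice $\ell_{t,0}=\sigma$, $\xi_t=\Delta_t/\sigma$ gives $B/\sigma^2\in\mathcal J$. For any decomposition and any $h\in\mathbb R^d$, we have $h^\top Bh\le\mathbb E(h^\top(\varphi_0-\psi_0))^2\le D\sigma^2\,\mathbb E(h^\top\xi_0)^2$. Thus

$$J\ge \frac{B}{D\sigma^2}>0\qquad\text{for all }J\in\mathcal J. \tag{3}$$

## III. Estimation of Regression Parameters

In this section $\theta_t\equiv\theta$. We begin with inputs that need not be stationary. Put

$$\lambda_n=\lambda_{\min}(B_1+\cdots+B_n).$$

*Theorem 1:* Let Assumption A) hold. There are estimates, linear in the observations, such that

$$\mathbb E\|\hat\theta_n-\theta\|^2\le K(1+\|\theta\|^2)\inf_{\mu>0}\Big(\frac1\mu+\mathbb P\{\lambda_n<\mu\}\Big) \tag{4}$$

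for all $n$, all $\theta$, and all admissible noises. The constant $K$ depends only on $d,D,C_\varphi,\sigma$. Moreover, the following are equivalent.

i) $\lambda_n\to\infty$ a.s.

ii) Some sequence of estimates converges to $\theta$ a.s. and in mean square, for every $\theta$ and every admissible noise.

iii) Some sequence of estimates converges to $\theta$ in probability, for every $\theta$ and every admissible noise with $|v_t|\le\sigma$.

No relation between the smallest and largest eigenvalues is required.

We now describe the estimates used for stationary inputs. Let $\Phi_N$ be the matrix with rows $\varphi_1^\top,\ldots,\varphi_N^\top$. An *instrument* of length $N$ is a bounded $\mathcal F_N$-measurable $N\times d$ matrix $Z$ whose rows $z_t^\top$ satisfy

$$\mathbb E\{z_t|\mathcal F_{t-D}\}=0.$$

A row may depend on later inputs in its block. We write $M=N^{-1}\mathbb E Z^\top\Phi_N$.

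Copies of the block are placed after the times $\tau_j=D+j(N+D)+\lfloor\sqrt j\rfloor$, $j\ge0$. The last term prevents resonance with periodic components of the generator. If $m\ge1$ blocks fit in $\{1,\ldots,L\}$, define for a sequence $x$

$$S_L(x)=\frac1{mN}\sum_{j=0}^{m-1}\sum_{i=1}^N(z_i\circ T^{\tau_j})\,x_{\tau_j+i}.$$

The instrumental-variable estimate is

$$\hat\theta_n=S_n(\varphi^\top)^{-1}S_n(y), \tag{5}$$

with $\hat\theta_n=0$ when this is undefined.

Ergodicity gives no rate for the probability of a poorly excited sample, so we use a truncated loss:

$$R_n(b)=\inf_{\hat\theta_n}\ \sup_{\theta,\,v}\ \mathbb E\min\{n\|\hat\theta_n-\theta\|^2,\,b\}.$$

The infimum is over all estimates, including nonlinear ones. The supremum is over $\theta\in\mathbb R^d$ and admissible noises.

*Theorem 2:* Let Assumptions A) and C) hold. *Then*

$$\lim_{b\to\infty}\liminf_{n\to\infty}R_n(b)=\lim_{b\to\infty}\limsup_{n\to\infty}R_n(b)=\kappa,\qquad \kappa:=\sup_{J\in\mathcal J}\operatorname{Tr}[J^{-1}].$$

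For every $\eta>0$, some estimate (5) has limiting worst-case risk at most $\kappa+\eta$ for all $b$.

Only the lower boundary of $\mathcal J$ matters, here and in Section IV. It can often be described in finite-dimensional terms.

*Theorem 3:* Let Assumptions A) and C) hold.

a) If $D=1$, *then* $B/\sigma^2$ is the least element of $\mathcal J$.

b) Let $\varphi_t=\bar\varphi+\sum_{k\ge0}a_k\epsilon_{t-k}$ with nonrandom coefficients. Here $\epsilon_t\in\mathbb R^q$ is stationary and adapted, $\mathbb E\{\epsilon_t|\mathcal F_{t-1}\}=0$, and $\mathbb E\{\epsilon_t\epsilon_t^\top|\mathcal F_{t-1}\}=I$. Put $a(z)=\sum a_kz^k$. For a real polynomial $\ell(z)=\sum_{k<D}\ell_kz^k$ with $\ell_0\ne0$ and $\sum\ell_k^2\le\sigma^2$, define

$$J(\ell)=\sum_{k=0}^{D-1}b_kb_k^\top,\qquad\text{where}\quad \sum_{k\ge0}b_kz^k=\frac{a(z)}{\ell(z)}.$$

*Then* each $J(\ell)$ belongs to $\mathcal J$, and each $J\in\mathcal J$ satisfies $J\ge J(\ell)$ for some $\ell$.

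c) If $d=q=1$ in b), *then* $\inf\mathcal J=\nu_D^2/\sigma^2$, where

$$\nu_D=\inf\Big\{\frac1{2\pi}\int_0^{2\pi}|f(e^{i\omega})|\,d\omega:\ f\in H^1,\ f(z)=a(z)+O(z^D)\Big\}$$

and $H^1$ is the Hardy space of the unit disc.

The problem in c) is the classical minimal extension problem of F. Riesz [11].

## IV. Prediction of a Slowly Varying Signal (Filtering)

Let the signal in (1) be generated by

$$\theta_{t+1}=(I+\varepsilon F)\theta_t+\varepsilon w_{t+1},\qquad \theta_0\sim\mathcal N(0,\varepsilon I). \tag{6}$$

The matrix $F$ is Hurwitz, and the $w_t$ are $\mathcal N(0,Q)$ with $Q>0$. The variables $\theta_0,w_1,w_2,\ldots$ are independent. The matrices $F,Q$ and the small number $\varepsilon>0$ are known.

A prediction $\hat\theta_t$ uses the data available at time $t-1$. The best guaranteed performance is

$$\mathcal R(\varepsilon)=\inf_{\{\hat\theta_t\}}\ \sup_v\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\mathbb E\|\hat\theta_t-\theta_t\|^2,$$

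where $v$ ranges over admissible noises. Such a noise may depend even on future values of the signal.

For $J\ge0$, let $P_J>0$ solve the Riccati equation

$$FP+PF^\top+Q-PJP=0. \tag{7}$$

As is standard, this solution is unique, $F-P_JJ$ is Hurwitz, and $P_J$ is nonincreasing in $J$.

Our predictor is updated once every $L$ steps. Let $S_L^j$ be the statistic $S_L$ shifted to the window $jL<t\le(j+1)L$. Given an instrument and a matrix $X>0$, put $\bar\theta_0=0$ and

$$\begin{aligned}\bar\theta_{j+1}&=\bar\theta_j+\varepsilon L\big[F\bar\theta_j+X^{-1}\big(S_L^j(y)-M\bar\theta_j\big)\big],\\ \hat\theta_t&=\bar\theta_j,\qquad jL<t\le(j+1)L.\end{aligned} \tag{8}$$

*Theorem 4:* Let Assumptions A) and C) hold, and let the signal follow (6). *Then*

$$\lim_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{\varepsilon}=\chi,\qquad\chi:=\sup_{J\in\mathcal J}\operatorname{Tr}[P_J].$$

For every $\eta>0$, there are $Z,X,L$, independent of $\varepsilon$, for which the worst-case error of (8) is at most $\varepsilon(\chi+\eta)$ for all small $\varepsilon$.

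For $D=1$, Theorem 3 gives $\chi=\operatorname{Tr}[P_{B/\sigma^2}]$. This is the Kalman–Bucy error for white noise of variance $\sigma^2$, with the second-moment matrix of the inputs replaced by the covariance of their innovations. In particular, it identifies the slow-drift optimum under B) for bounded inputs of the kind considered in [3].

## V. Examples

Let $\varphi_t=\pm1$ be the stationary symmetric Markov chain with $\mathbb E\{\varphi_t|\mathcal F_{t-1}\}=\rho\varphi_{t-1}$, $0<\rho<1$. Theorem 3 applies with $a(z)=a_0/(1-\rho z)$, where $a_0=\sqrt{1-\rho^2}$. We compute $\nu_D$ by Landau's argument [12]. Let

$$p(z)=\sum_{k=0}^{D-1}\binom{2k}{k}\Big(\frac{\rho z}{4}\Big)^k$$

be the partial sum of $(1-\rho z)^{-1/2}$. Then $a_0p^2=a+O(z^D)$.

The coefficients of $p$ are positive and strictly decreasing, so $p$ has no zeros in the closed unit disc. Hence $z^{D-1}\bar p/p$ extends analytically from the circle to the disc. For every $f$ competing in the definition of $\nu_D$, the mean of $f\bar p/p$ over the circle therefore equals the mean of $a_0|p|^2$. Since $|\bar p/p|=1$, the function $a_0p^2$ is extremal, and

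$$\nu_D=\sqrt{1-\rho^2}\,\sum_{k=0}^{D-1}\binom{2k}{k}^2\Big(\frac\rho4\Big)^{2k},\qquad \kappa=\frac{\sigma^2}{\nu_D^2},\qquad \chi=\frac{Q}{|F|+\sqrt{F^2+Q\nu_D^2/\sigma^2}}.$$

Table I compares the optimum with two simpler methods. Least squares with inputs centered by their unconditional mean, designed in [3] for independent inputs, converges to $\theta+\sigma\rho^D$ when $v_t=\sigma\varphi_{t-D}$. The instrument $\varphi_t-\rho\varphi_{t-1}$ removes this bias, but its worst-case constant is $\sigma^2/(1-\rho^2)$ for every delay.

**TABLE I. Asymptotic errors for the Markov input, $\rho=0.9$, $\sigma=1$**

| Delay $D$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Bias of least squares | 0.900 | 0.810 | 0.729 | 0.656 | 0.590 |
| Constant for the one-step instrument | 5.263 | 5.263 | 5.263 | 5.263 | 5.263 |
| Minimax constant $\kappa$ | 5.263 | 3.640 | 3.140 | 2.902 | 2.768 |

As a second example, take the impulse-response regressor $\varphi_t=(x_t,\ldots,x_{t-d+1})^\top$, where the $x_t$ are independent, uniformly bounded, and generate the filtration. By Theorem 1, consistent identification is possible exactly when $D\ge d$ and $\sum_t\operatorname{Var}x_t=\infty$.

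## VI. Concluding Remarks

For bounded ergodic inputs, the set $\mathcal J$ plays the role that the Fisher information matrix plays under standard noise. It determines both the best regression accuracy and the best slow-drift filtering accuracy.

The lower bounds in Theorems 2 and 4 use conditionally Gaussian noise. They are exact for the class B), and for the smaller class $|v_t|\le\sigma$ we claim only the upper bounds. The consistency criterion is the same for both classes. Our estimates are obtained from convex minimax problems that depend on the input law, and we do not give them in closed form in general.

## Appendix

Let $\mathcal C_n$ be the set of random $n\times n$ matrices $C\ge0$ such that $C_{tt}\le\sigma^2$ and $C_{st}$ is $\mathcal F_{\max(s,t)-D}$-measurable. It is convex, bounded, and weak-star closed in $L^\infty$, hence compact. For an admissible noise, the independence of $U$ and $\mathcal F_\infty$ gives

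$$\big(\mathbb E\{v_sv_t|\mathcal F_\infty\}\big)_{s,t\le n}\in\mathcal C_n. \tag{9}$$

We use Fan's minimax theorem [13] in the following form. If $f(y,C)$ is convex in $y$ on a convex set, and affine and continuous in $C$ on a compact convex set, then $\inf_y\max_Cf=\max_C\inf_yf$.

### Proof of Theorem 1

The key is an inequality that depends neither on $n$ nor on the dimension of the vectors $u_t$. Its proof combines induction on the coordinates of $h$ with the follow-the-leader argument of online learning [14].

*Lemma 1:* For some filtration $\{\mathcal H_t\}$, let $\varphi_t\in\mathbb R^d$ be adapted and $u_t\in\mathbb R^m$ be predictable, with $\|\varphi_t\|,\|u_t\|\le1$. Put $\Sigma_t=\operatorname{Cov}(\varphi_t|\mathcal H_{t-1})$. For $x>0$, with probability at least $1-d2^de^{-x}$, the inequality

$$\frac15\sum_{t\le n}h^\top\Sigma_th\le\sum_{t\le n}(h^\top\varphi_t-g^\top u_t)^2+8d(\|h\|^2+\|g\|^2)+2d^2x\|h\|^2$$

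holds simultaneously for all $n,h,g$.

*Proof:* Write $w=(h,g)$ and $q_t(w)=(h^\top\varphi_t-g^\top u_t)^2-h^\top\Sigma_th/5$. For $S\subset\{1,\ldots,d\}$, let $W_S$ consist of the vectors $w$ with $h$ supported in $S$. For $i\in S$ and $k=|S|$, define

$$G_n(w)=\sum_{t\le n}q_t(w)+8k\|w\|^2+2d(k-1)x\|h\|^2,$$

$$\mathcal K=\{w\in W_S:\ h_i=1,\ |h_j|\le1\text{ for all }j\}.$$

If $G_{t-1}(w)\ge8\|w\|^2$ on $W_{S\setminus\{i\}}$, then $G_{t-1}$ is strongly convex on $\mathcal K$, and we let $w^t=(h^t,g^t)$ be its unique minimizer there. Otherwise let $w^t$ be a fixed point of $\mathcal K$. The sequence $w^t$ is predictable. Put

$$\alpha_t=(\varphi_t^\top h^t-u_t^\top g^t)^2,\qquad\beta_t=(h^t)^\top\Sigma_th^t.$$

We have $|\varphi_t^\top h^t|\le\sqrt d$. Clipping the predictable number $u_t^\top g^t$ to $[-\sqrt d,\sqrt d]$ thus replaces $\alpha_t$ by a variable that is no larger, lies in $[0,4d]$, and has conditional mean at least $\beta_t$. Since $e^{-s}\le1-s/2$ on $[0,1]$,

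$$\mathbb E\{e^{-\alpha_t/(4d)}|\mathcal H_{t-1}\}\le e^{-\beta_t/(8d)}.$$

By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-x}$,

$$\sum_{t\le n}(\alpha_t-\beta_t/2)\ge-4dx\quad\text{for all }n. \tag{10}$$

Work on the event that (10) holds for all pairs $(S,i)$. We show by induction on $k=|S|$ that

$$\sum_{t\le n}q_t(w)+8k\|w\|^2+2dkx\|h\|^2\ge0\quad\text{for all }n\ge0,\ w\in W_S. \tag{11}$$

This is clear when $h=0$, and hence for $k=0$.

Let $i\in S$. The induction hypothesis gives $G_n(w)\ge8\|w\|^2$ on $W_{S\setminus\{i\}}$ for all $n$. If $w^t+\delta\in\mathcal K$, then $\delta\in W_{S\setminus\{i\}}$ and $\nabla G_{t-1}(w^t)^\top\delta\ge0$. Expanding the quadratic form $G_t$, we get

$$\begin{aligned}G_t(w^t+\delta)&\ge G_{t-1}(w^t)+q_t(w^t)+\nabla q_t(w^t)^\top\delta+8\|\delta\|^2\\&\ge\min_{\mathcal K}G_{t-1}+q_t(w^t)-\|\nabla q_t(w^t)\|^2/32.\end{aligned}$$

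Since $\Sigma_t\le I$, we have $\|\nabla q_t(w^t)\|^2\le16\alpha_t+8\beta_t/25$. Therefore

$$\min_{\mathcal K}G_t\ge\min_{\mathcal K}G_{t-1}+\tfrac12(\alpha_t-\beta_t/2).$$

By (10), $G_n\ge-2dx\ge-2dx\|h\|^2$ on $\mathcal K$. Every $w\in W_S$ with $h\ne0$ is a multiple of a point of $\mathcal K$ for some $i\in S$. This proves (11), and the case $k=d$ is the lemma. ∎

*The bound (4).* For bounded $\mathcal F_n$-measurable $n\times d$ matrices $Z$ and $C\in\mathcal C_n$, put

$$f(Z,C)=\mathbb E\|Z^\top\Phi_n-I\|^2+\mathbb E\operatorname{Tr}[Z^\top CZ].$$

Fix $C$, and let $W=\Phi_n^\top(C+\sigma^2I)^{-1}\Phi_n$. The choice $Z=(C+\sigma^2I)^{-1}\Phi_n(I+W)^{-1}$ gives

$$f(Z,C)\le\mathbb E\operatorname{Tr}[(I+W)^{-1}].$$

Let $u_t^\top$ be the rows of the lower Cholesky factor of $C/\sigma^2$, with a zero column whenever a pivot vanishes. Row $t$ depends only on the leading $t\times t$ block of $C$. Hence $u_t$ is $\mathcal F_{t-D}$-measurable, $\|u_t\|\le1$, and

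$$\sigma^2h^\top Wh=\min_g\Big\{\|g\|^2+\sum_{t\le n}(h^\top\varphi_t-g^\top u_t)^2\Big\}.$$

Apply Lemma 1 to $\varphi_t/C_\varphi$ along each residue class of $t$ modulo $D$. Insert the minimizing $g$ and add the inequalities. With probability at least $1-Dd2^de^{-x}$,

$$\sum_{t\le n}B_t\le K_1W+K_1(1+x)I,$$

where $K_1$ depends only on $d,D,C_\varphi,\sigma$.

For $\mu>2K_1$, choose $x$ so that $K_1(1+x)=\mu/2$. On this event, $\lambda_n\ge\mu$ implies $W\ge\mu I/(2K_1)$. Thus

$$\inf_Zf(Z,C)\le\frac{2dK_1}{\mu}+d\,\mathbb P\{\lambda_n<\mu\}+Dd^22^de^{1-\mu/(2K_1)}.$$

For $\mu\le2K_1$ this holds trivially, since $f(0,C)=d$.

Denote the infimum in (4) by $r_n$. It is positive because $\lambda_n$ is bounded. By the minimax theorem, a single $Z$ satisfies $\max_Cf(Z,C)\le Kr_n$. The estimate $Z^\top(y_1,\ldots,y_n)^\top$ has error

$$(Z^\top\Phi_n-I)\theta+Z^\top(v_1,\ldots,v_n)^\top.$$

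The Cauchy–Schwarz inequality and (9) give (4).

*The equivalence.* Under i), $r_n\to0$. Choose $n_k$ with $\sum r_{n_k}<\infty$, and update the estimate only at these times. The mean-square errors along this subsequence are summable, which proves ii). Clearly ii) implies iii).

Assume iii). Draw $\theta$ from a smooth density with finite Fisher information, supported in the ball $C_\varphi\|\theta\|\le\sigma/2$. Independently, draw $e_1,e_2,\ldots$ from a smooth density on $[-\sigma/2,\sigma/2]$ with finite Fisher information. The noise

$$v_t=e_t-\mathbb E\{\varphi_t|\mathcal F_{t-D}\}^\top\theta$$

is admissible, satisfies $|v_t|\le\sigma$, and gives $y_t=\Delta_t^\top\theta+e_t$. Project the estimates onto the ball. Their Bayes mean-square error tends to zero by bounded convergence.

The van Trees inequality [15] bounds the Bayes error in any direction from below by the reciprocal of the sum of the prior and sample informations in that direction. Applied conditionally on $\mathcal F_\infty$, it gives

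$$\mathbb E\|\hat\theta_n-\theta\|^2\ge\mathbb E\Big(K_2+K_2\lambda_{\min}\Big(\sum_{t\le n}\Delta_t\Delta_t^\top\Big)\Big)^{-1}.$$

The eigenvalue on the right is nondecreasing in $n$, so it must diverge a.s.

For adapted matrices $0\le Y_t\le I$, the process $\operatorname{Tr}\exp\sum_{t\le n}(Y_t-\log\mathbb E_{t-1}e^{Y_t})$ is a nonnegative supermartingale [16], and is therefore a.s. bounded. Also, $\log\mathbb E_{t-1}e^{Y_t}\le2\,\mathbb E_{t-1}Y_t$. Apply this to $Y_t=\Delta_t\Delta_t^\top/(4C_\varphi^2)$ in each residue class. We obtain

$$\sum_{t\le n}\Delta_t\Delta_t^\top\le2\sum_{t\le n}B_t+K_3I\quad\text{for all }n,$$

where $K_3$ is random and a.s. finite. Hence $\lambda_n\to\infty$ a.s. ∎

### Proof of Theorem 2

We need three lemmas, which also serve for Theorem 4. Assumptions A) and C) are in force. The first lemma converts a jamming strategy on a finite block into a decomposition (2).

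*Lemma 2:* Let $C\in\mathcal C_N$, with $C\ge\delta I$ for a constant $\delta>0$. Let $R$ have square-integrable rows $r_t^\top$ such that $\varphi_t-r_t$ is $\mathcal F_{t-D}$-measurable. Put $J_C=N^{-1}\mathbb E R^\top C^{-1}R$. Then $J_C\ge J$ for some $J\in\mathcal J$.

*Proof:* For $0\le i<N$, partition $\mathbb Z$ into the blocks $\{i+jN+1,\ldots,i+jN+N\}$. On block $j$ put $C\circ T^{i+jN}$ and $R\circ T^{i+jN}$. This gives an infinite block-diagonal matrix and an infinite sequence of rows. Denote their averages over $i$ by $\bar C$ and $\{\bar r_t^\top\}$.

These averages are stationary: $\bar C_{s+1,t+1}=\bar C_{st}\circ T$ and $\bar r_{t+1}=\bar r_t\circ T$. They retain the measurability properties of $C$ and $R$, and the bounds $\bar C\ge\delta I$, $\bar C_{tt}\le\sigma^2$.

The expression $x^\top C^{-1}x=\sup_z(2z^\top x-z^\top Cz)$ is jointly convex, and it cannot increase when indices are deleted. Hence the restrictions of $\bar C$ and $\bar r$ to any $n$ consecutive times satisfy

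$$\mathbb E\,\bar R_n^\top\bar C_n^{-1}\bar R_n\le(n+2N)J_C. \tag{12}$$

Let $\Lambda^{(m)}$ be the lower Cholesky factor of $\bar C$ on $\{-m,\ldots,0\}$, and put $\ell_k^{(m)}=\Lambda^{(m)}_{0,-k}$. Multiply the matrix with rows $\bar r_{-m}^\top,\ldots,\bar r_0^\top$ on the left by $(\Lambda^{(m)})^{-1}$, and denote the transposed last row by $\xi^{(m)}$. Cholesky factors of leading submatrices are nested. By stationarity, the transposed row with index $-k$ is therefore $\xi^{(m-k)}\circ T^{-k}$. Together with (12), this gives

$$\bar r_0=\sum_{k=0}^m\ell_k^{(m)}\,\xi^{(m-k)}\circ T^{-k},\qquad\sum_{m<n}\mathbb E\,\xi^{(m)}\xi^{(m)\top}\le(n+2N)J_C. \tag{13}$$

Here $\xi^{(m)}$ is $\mathcal F_0$-measurable, $\ell_k^{(m)}$ is $\mathcal F_{-D}$-measurable, and $\sum_k(\ell_k^{(m)})^2\le\sigma^2$. All terms with $k\ge D$ in the first sum are thus $\mathcal F_{-D}$-measurable. Consequently, for $m\ge D$,

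$$\varphi_0-\sum_{k<D}\ell_k^{(m)}\,\xi^{(m-k)}\circ T^{-k}\quad\text{is }\mathcal F_{-D}\text{-measurable}. \tag{14}$$

At a fixed sample point, represent $\bar C$ as the Gram matrix of Hilbert-space vectors $u_t$. Then $\ell_k^{(m)}$ is the inner product of $u_0$ with the normalized residual of $u_{-k}$ after projection onto the span of $u_{-m},\ldots,u_{-k-1}$. These residuals converge as $m\to\infty$ and have norm at least $\sqrt\delta$. So $\ell_k^{(m)}$ converges a.s. and in $L^2$ to a limit $\ell_{0,k}$.

By (13) and Jensen's inequality, the means $n^{-1}\sum_{m<n}\xi^{(m)}$ have a subsequence converging weakly in $L^2$. Its limit $\xi_0$ is $\mathcal F_0$-measurable, and $\mathbb E\xi_0\xi_0^\top\le J_C$.

Now average (14) over $D\le m<n$. By (13) and the Cauchy–Schwarz inequality, replacing $\ell_k^{(m)}$ by $\ell_{0,k}$ changes the average by $o(1)$ in $L^1$. A bounded number of end terms is also negligible, since $\mathbb E\|\xi^{(m)}\|^2=O(m+1)$. The $\mathcal F_{-D}$-measurable functions form a weakly closed subspace of $L^1$. Hence $\varphi_0-\sum_{k<D}\ell_{0,k}\,\xi_0\circ T^{-k}$ is $\mathcal F_{-D}$-measurable, which is (2). ∎

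*Lemma 3:* For every instrument, $S_L(\varphi^\top)\to M$ in mean square, and $\mathbb E\{S_L(v)|\mathcal F_0,U\}=0$ for every admissible noise. For each $\eta>0$, the following also hold.

a) There is an instrument with $M=I$ and $L\,\mathbb E\|S_L(v)\|^2\le\kappa+\eta$.

b) There are an instrument and a matrix $X>0$ with

$$M+M^\top=I+F^\top X+XF \tag{15}$$

and $\operatorname{Tr}[XQ]+L\,\mathbb E\|X^{-1/2}S_L(v)\|^2\le\chi+\eta$.

The inequalities hold for all sufficiently large $L$, uniformly over admissible noises. By stationarity, the same statements apply to shifted windows.

*Proof:* For $|z|=1$, $z\ne1$, we have $\sum_{j<m}z^{\tau_j}=O(\sqrt m)$. Indeed, if $z^{N+D}\ne1$, each of the $O(\sqrt m)$ runs on which $\lfloor\sqrt j\rfloor$ is constant contributes a bounded geometric sum. If $z^{N+D}=1$, apply summation by parts to $\sum_k(2k+1)z^k$. The spectral theorem for $T$ and ergodicity now give $S_L(\varphi^\top)\to M$.

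The definition of an instrument and B) imply $\mathbb E\{z_tv_t|\mathcal F_{t-D},U\}=0$. Since each block is preceded by a gap of at least $D$ steps, the block sums in $S_L(v)$ are martingale differences given $\mathcal F_0$ and $U$. By (9) and stationarity, for any $X>0$,

$$L\,\mathbb E\|X^{-1/2}S_L(v)\|^2\le\frac{L}{mN}\max_{C\in\mathcal C_N}V(X,Z,C), \tag{16}$$

where

$$V(X,Z,C)=N^{-1}\mathbb E\operatorname{Tr}[X^{-1}Z^\top CZ].$$

As $L\to\infty$, the factor $L/(mN)$ tends to $1+D/N$. The function $V$ is jointly convex in $(X,Z)$, and affine and weak-star continuous in $C$.

Fix $C\in\mathcal C_N$ with $C\ge\delta I$. Equip $L^2(\mathcal F_N;\mathbb R^N)$ with the inner product $\mathbb E\,x^\top C^{-1}x'$. Project each column of $\Phi_N$ onto the closed subspace of vectors whose $t$th entry is $\mathcal F_{t-D}$-measurable for every $t$. Let $R$ be the matrix of residuals, and put $Z_C=C^{-1}R$. By orthogonality, row $t$ of $Z_C$ has zero conditional mean given $\mathcal F_{t-D}$, and

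$$\mathbb E Z_C^\top\Phi_N=\mathbb E Z_C^\top CZ_C=NJ_C.$$

Lemma 2 and (3) give $J_C>0$, $\operatorname{Tr}[J_C^{-1}]\le\kappa$, and $\operatorname{Tr}[P_{J_C}]\le\chi$.

The matrix $Z_C$ may be unbounded. However, it is an $L^2$ limit of instruments with $M=J_C$: truncate its entries, subtract their conditional means, and multiply on the right by suitable matrices tending to $I$. We may therefore use $Z_C$ when bounding infima over instruments.

For a), take $Z=Z_CJ_C^{-1}$. Then $M=I$ and $V(I,Z,C)=\operatorname{Tr}[J_C^{-1}]\le\kappa$.

For b), put $P=P_{J_C}$ and $F_C=F-PJ_C$. Let $X>0$ solve $XF_C+F_C^\top X=-I$, and take $Z=Z_CPX$. Then $M=XPJ_C$, so (15) holds. By (7),

$$\operatorname{Tr}[XQ]+V(X,Z,C)=\operatorname{Tr}[X(Q+PJ_CP)]=-\operatorname{Tr}[X(F_CP+PF_C^\top)]=\operatorname{Tr}[P]\le\chi.$$

For an arbitrary $C\in\mathcal C_N$ and $0<\delta<1$, the matrix $C'=(1-\delta)C+\delta\sigma^2I$ belongs to $\mathcal C_N$, and $C\le C'/(1-\delta)$. Letting $\delta\to0$ shows that the two infima are at most $\kappa$ and $\chi$ for every $C$.

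The constraints $M=I$ and (15) are affine. For each $N$, the minimax theorem thus yields

$$\inf_{Z:\,M=I}\max_CV(I,Z,C)\le\kappa,\qquad\inf_{(X,Z):\,(15)}\max_C\big(\operatorname{Tr}[XQ]+V(X,Z,C)\big)\le\chi.$$

Take $N$ large, choose near minimizers, and apply (16). ∎

The next lemma constructs the opponent. Suppose that $(\theta_t)_{0\le t\le n}$ is a linear image of a standard Gaussian vector. The *energy* $\mathcal E(h)$ of a path $(h_t)$ is the least squared norm of a shift of that vector which changes $\theta_t$ by $h_t$ for $0\le t\le n$.

*Lemma 4:* Fix a decomposition (2) and $0<\eta<1/2$. Write $\psi_t=\psi_t'+\psi_t''$, where $\psi_t'=\psi_t1\{\|\psi_t\|\le K_\eta\}$ and $K_\eta>0$ is so large that $\mathbb E\|\psi_t''\|^2\le\eta^2$. Let the signal be centered Gaussian with $\mathbb E\|\theta_t\|^2\le s^2$, and put $c=\sigma\sqrt\eta/(K_\eta s)$.

There is an admissible noise, independent of the signal, for which the signal and observations are jointly Gaussian given $\mathcal F_\infty$, and

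$$\begin{aligned}\operatorname{Var}(e^\top\theta_n|\mathcal F_\infty,y_1,\ldots,y_n)\ge{}&2e^\top h_n-(1+c^{-2})\mathcal E(h)\\&-\frac1{1-2\eta}\sum_{t=2-D}^n(h_t^\top\xi_t)^2-\frac1{\sigma^2\eta}\sum_{t=1}^n\varrho_t^2\end{aligned} \tag{17}$$

for every $e\in\mathbb R^d$ and every path $(h_t)_{t\le n}$. Here

$$\varrho_t=h_t^\top\psi_t''+\sum_{k<D}\ell_{t,k}(h_t-h_{t-k})^\top\xi_{t-k}.$$

*Proof:* Let $\{\theta_t'\}$ be a copy of the signal and let $\gamma_t,\gamma_t'$ be standard normal variables. Take these independent of one another, of the signal, and of $\mathcal F_\infty$. Put

$$v_t=\sqrt{1-2\eta}\sum_{k<D}\ell_{t,k}\gamma_{t-k}+c\,\psi_t'^\top\theta_t'+\sigma\sqrt\eta\,\gamma_t'.$$

The conditional variances of the three terms are at most $(1-2\eta)\sigma^2$, $\eta\sigma^2$, and $\eta\sigma^2$. So the noise is admissible.

Given $\mathcal F_\infty$, the observation vector is $G\Gamma$ and the target $e^\top\theta_n$ is $\beta^\top\Gamma$, where $\Gamma$ is a standard Gaussian vector. The conditional variance is the squared norm of the projection of $\beta$ onto $\ker G$. It is therefore at least $2\beta^\top\zeta-\|\zeta\|^2$ for any $\zeta\in\ker G$.

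Shift $\theta_t$, $\theta_t'$, $\gamma_t$, and $\gamma_t'$ by

$$h_t,\qquad-\frac{h_t}{c},\qquad-\frac{h_t^\top\xi_t}{\sqrt{1-2\eta}},\qquad-\frac{\varrho_t}{\sigma\sqrt\eta},$$

respectively. By (2), no observation changes. The corresponding $\zeta$ gives (17). ∎

*Upper bound in Theorem 2.* Use (5) with the instrument of Lemma 3a). For $0<\delta<1$, the event $\|S_n(\varphi^\top)-I\|\le\delta$ depends only on the generator and has probability tending to one. On it, $\|\hat\theta_n-\theta\|\le\|S_n(v)\|/(1-\delta)$. The truncated risk is thus at most $(\kappa+\eta)/(1-\delta)^2+o(1)$, uniformly in $\theta$ and $v$. Let $\delta\to0$.

*Lower bound in Theorem 2.* Fix $J\in\mathcal J$, draw $\theta\sim\mathcal N(0,I)$, and use the noise of Lemma 4. It is admissible for each fixed $\theta$. Take $h_t\equiv h$, so that $\mathcal E(h)=\|h\|^2$. Maximizing (17) over $h$ shows that the posterior covariance is at least $W_n^{-1}$, where

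$$W_n=(1+c^{-2})I+\frac1{1-2\eta}\sum_{t=2-D}^n\xi_t\xi_t^\top+\frac1{\sigma^2\eta}\sum_{t=1}^n\psi_t''\psi_t''^\top.$$

By the ergodic theorem, $W_n/n$ converges a.s. to a matrix $J_\eta$, and $J_\eta\to J$ as $\eta\to0$.

Anderson's inequality [17] states that translation cannot increase the measure of a centered ball under a centered Gaussian law. Hence the posterior truncated risk of any estimate is at least the mean truncated loss of an error distributed as $\mathcal N(0,W_n^{-1})$. Bounded convergence gives

$$\liminf_{n\to\infty}R_n(b)\ge\mathbb E\min\{\|J_\eta^{-1/2}\Gamma\|^2,b\},\qquad\Gamma\sim\mathcal N(0,I).$$

Let $b\to\infty$, then $\eta\to0$, and take the supremum over $J$. ∎

### Proof of Theorem 3

Part a) follows from (3) and $B/\sigma^2\in\mathcal J$.

For b), the constant coefficients $\ell_k$ and the sequence $\xi_t=\sum_{k<D}b_k\epsilon_{t-k}$ give a decomposition (2). Thus $J(\ell)\in\mathcal J$.

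Conversely, take any decomposition with $J=\mathbb E\xi_0\xi_0^\top$, and put $\beta_j=\mathbb E\{\xi_j\epsilon_0^\top|\mathcal F_{-1}\}$. For $h\in\mathbb R^d$, the variable $(h^\top\beta_j\epsilon_0)\circ T^{-j}$ is the projection of $h^\top\xi_0$ onto $\{g^\top\epsilon_{-j}:g\in L^2(\mathcal F_{-j-1};\mathbb R^q)\}$. These subspaces are orthogonal, so

$$J\ge\sum_{j=0}^{D-1}\mathbb E\beta_j\beta_j^\top.$$

For $0\le i<D$, multiply (2) at time $i$ by $\epsilon_0^\top$ and condition on $\mathcal F_{-1}$. This gives $a_i=\sum_{j=0}^i\ell_{i,i-j}\beta_j$. Let $\Lambda$ be the lower triangular $D\times D$ matrix with entries $\ell_{i,i-j}$. If $A_h$ and $G_h$ have rows $h^\top a_i$ and $h^\top\beta_i$, then $A_h=\Lambda G_h$.

Consider $\tilde v_t=\sum_k\ell_{t,k}\gamma_{t-k}$, where $\gamma_t$ is standard Gaussian white noise independent of $\mathcal F_\infty$. This sequence is wide-sense stationary, has variance at most $\sigma^2$, and is uncorrelated at lags $D$ and beyond. It is nonzero because $B>0$. By the Fejér–Riesz theorem, its Wold representation is a moving average with constant coefficients $\bar\ell_0>0,\bar\ell_1,\ldots,\bar\ell_{D-1}$, where $\sum\bar\ell_k^2\le\sigma^2$. Let $\bar\Lambda$ be the corresponding triangular matrix.

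Predict $(\tilde v_0,\ldots,\tilde v_{D-1})$ in two ways. The best linear prediction from $\{\tilde v_t,\ t<0\}$ has error covariance $\bar\Lambda\bar\Lambda^\top$. The conditional mean given $\mathcal F_\infty$ and $\{\gamma_t,\ t<0\}$ has error covariance $\mathbb E\Lambda\Lambda^\top$. The second prediction uses more information, so $\mathbb E\Lambda\Lambda^\top\le\bar\Lambda\bar\Lambda^\top$. With $Y=(\bar\Lambda\bar\Lambda^\top)^{-1}A_h$, we obtain

$$h^\top Jh\ge\mathbb E\|G_h\|^2\ge2\operatorname{Tr}[Y^\top A_h]-\mathbb E\|\Lambda^\top Y\|^2\ge\|\bar\Lambda^{-1}A_h\|^2=h^\top J(\bar\ell)h.$$

This proves b).

For c), the function $\ell(z)\sum_{k<D}b_kz^k$ equals $a(z)+O(z^D)$. By the Cauchy–Schwarz inequality, its $H^1$ norm is at most $\sigma\sqrt{J(\ell)}$. Hence $\nu_D^2\le\sigma^2\inf\mathcal J$.

Conversely, let $f$ compete in the definition of $\nu_D$. After averaging with $\overline{f(\bar z)}$, we may assume that its coefficients are real. Inner–outer factorization gives $f=f_1f_2$, where both factors have real coefficients, $f_1(0)>0$, and $\|f_1\|_{H^2}^2=\|f_2\|_{H^2}^2=\|f\|_{H^1}$. Let $\ell$ consist of the first $D$ terms of $\sigma f_1/\|f_1\|_{H^2}$. Then $b_0,\ldots,b_{D-1}$ are the first coefficients of $\|f_1\|_{H^2}f_2/\sigma$, and $J(\ell)\le\|f\|_{H^1}^2/\sigma^2$. ∎

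### Proof of Theorem 4

Since $F$ is Hurwitz, $\sup_t\mathbb E\|\theta_t\|^2=O(\varepsilon)$. Hence the increments of the signal over a fixed number of steps are $O(\varepsilon)$ in $L^2$, uniformly in time.

*Upper bound.* Take $Z$ and $X$ from Lemma 3b), and put $\bar F=F-X^{-1}M$. By (15), $X\bar F+\bar F^\top X=-I$. For $e_j=\theta_{jL}-\bar\theta_j$, equations (1), (6), and (8) give

$$e_{j+1}=(I+\varepsilon L\bar F)e_j+\varepsilon\zeta_j+d_j,$$

where

$$\zeta_j=\sum_{t=jL+1}^{(j+1)L}w_t-LX^{-1}S_L^j(v),\qquad d_j=-\varepsilon LX^{-1}\big(S_L^j(\varphi^\top)-M\big)\theta_{jL}+O_L(\varepsilon^2).$$

The remainder is measured in $L^2$ and is uniform in $j$ and $v$. Its constant may depend on $L$.

Let $\delta_L$ be the $L^2$ norm of $S_L(\varphi^\top)-M$, so that $\delta_L\to0$. The signal is independent of the inputs, and therefore

$$\|d_j\|_{L^2}\le K\varepsilon^{3/2}L\delta_L+O_L(\varepsilon^2).$$

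Here and below, $K$ denotes constants independent of $L$, $\varepsilon$, and $v$.

By Lemma 3, $\mathbb E\{S_L^j(v)|\mathcal F_{jL},U\}=0$. Thus $S_L^j(v)$ is uncorrelated with all $w_t$ and with its own earlier values. It follows that the $\zeta_j$ are centered and mutually uncorrelated, and that $\mathbb E\,\zeta_j^\top X\zeta_j\le L(\chi+\eta)$.

Write $e_j=e_j'+e_j''$, where $e_j'$ is the response to $\varepsilon\zeta_j$ from a zero initial value. Then

$$\mathbb E\,e_{j+1}'^\top Xe_{j+1}'\le\mathbb E\,e_j'^\top Xe_j'-\varepsilon L\big(1-O_L(\varepsilon)\big)\mathbb E\|e_j'\|^2+\varepsilon^2L(\chi+\eta).$$

Summation gives

$$\limsup_{n\to\infty}\frac1n\sum_{j<n}\mathbb E\|e_j'\|^2\le\varepsilon(\chi+\eta)\big(1+O_L(\varepsilon)\big).$$

For small $\varepsilon$, the matrix $I+\varepsilon L\bar F$ contracts the norm $(e^\top Xe)^{1/2}$ by a factor at most $1-\varepsilon L/K$. Hence

$$\limsup_{j\to\infty}\|e_j''\|_{L^2}\le K\delta_L\sqrt\varepsilon+O_L(\varepsilon).$$

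Within window $j$, the prediction error differs from $e_j$ by $O_L(\varepsilon)$ in $L^2$. The worst-case error of (8), divided by $\varepsilon$, thus has upper limit at most $(\sqrt{\chi+\eta}+K\delta_L)^2$ as $\varepsilon\to0$. Choosing $\eta$ small and then $L$ large proves the upper bound.

*Lower bound.* Fix $J\in\mathcal J$, and put $P=P_J$ and $H=F+QP^{-1}$. By (7),

$$P^{-1}H+H^\top P^{-1}=J+P^{-1}QP^{-1}>0, \tag{18}$$

so $-H$ is Hurwitz.

Use the noise of Lemma 4 with $s^2=O(\varepsilon)$. Then $c^{-2}=O(\varepsilon)$ for fixed $\eta$. For a unit vector $e$, choose

$$h_t=\varepsilon(I+\varepsilon H)^{t-n}Pe,\qquad t\le n.$$

Since $h_{t+1}-(I+\varepsilon F)h_t=\varepsilon QP^{-1}h_t$, the energy is

$$\mathcal E(h)=\varepsilon^{-1}\|h_0\|^2+\sum_{t=0}^{n-1}h_t^\top P^{-1}QP^{-1}h_t.$$

The first term vanishes as $n\to\infty$. Convergence of Riemann sums and (18) give, as $\varepsilon\to0$,

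$$\frac1\varepsilon\sum_{t\le n}h_t^\top(J+P^{-1}QP^{-1})h_t\ \to\ \int_0^\infty x(\tau)^\top(P^{-1}H+H^\top P^{-1})x(\tau)\,d\tau=e^\top Pe,$$

where $x(\tau)=\exp(-\tau H)Pe$. Also,

$$\sum_{t\le n}\|h_t\|^2=O(\varepsilon),\qquad\mathbb E\varrho_t^2\le\big(2\eta^2+O(\varepsilon^2)\big)\|h_t\|^2,$$

with constants independent of $\eta$ and $n$.

Take expectations in (17), using $e^\top h_n=\varepsilon e^\top Pe$ and $\mathbb E(h_t^\top\xi_t)^2=h_t^\top Jh_t$. We find

$$\liminf_{\varepsilon\to0}\ \liminf_{n\to\infty}\ \frac1\varepsilon\,\mathbb E\operatorname{Var}(e^\top\theta_n|\mathcal F_\infty,y_1,\ldots,y_n)\ge e^\top Pe-O(\eta).$$

The noise does not depend on $e$ or $n$, and no predictor has more information than is used in this conditioning. Summing over an orthonormal basis gives

$$\liminf_{\varepsilon\to0}\frac{\mathcal R(\varepsilon)}{\varepsilon}\ge\operatorname{Tr}[P_J]-O(\eta).$$

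Let $\eta\to0$ and take the supremum over $J\in\mathcal J$. ∎

## References

[1] R. A. Fisher, *The Design of Experiments*. Edinburgh, U.K.: Oliver and Boyd, 1935.

[2] A. V. Goldenshluger and B. T. Polyak, "Estimation of regression parameters with arbitrary noise," *Math. Meth. Stat.*, vol. 2, pp. 18–29, 1993.

[3] O. Granichin, "Linear regression and filtering under nonstandard assumptions (arbitrary noise)," *IEEE Trans. Automat. Contr.*, vol. 49, 2004, doi:10.1109/TAC.2004.835585.

[4] A. Krishnamurthy, Z. S. Wu, and V. Syrgkanis, "Semiparametric contextual bandits," in *Proc. Int. Conf. Machine Learning*, 2018, arXiv:1803.04204.

[5] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Ann. Statist.*, vol. 10, pp. 154–166, 1982.

[6] S.-J. Kim, G.-S. Kim, and M.-h. Oh, "Experimental design for semiparametric bandits," in *Proc. Conf. Learning Theory*, 2025, arXiv:2506.13390.

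[7] J. Kim and J. Lavaei, "Huber-based robust system identification with near-optimal guarantees across independent and adversarial regimes," arXiv:2603.27586, 2026.

[8] T. Başar, "The Gaussian test channel with an intelligent jammer," *IEEE Trans. Inform. Theory*, vol. 29, pp. 152–157, 1983.

[9] S. A. Kassam and H. V. Poor, "Robust techniques for signal processing: A survey," *Proc. IEEE*, vol. 73, pp. 433–481, 1985.

[10] L. P. Hansen, "A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators," *J. Econometrics*, vol. 30, pp. 203–238, 1985.

[11] F. Riesz, "Über Potenzreihen mit vorgeschriebenen Anfangsgliedern," *Acta Math.*, vol. 42, pp. 145–171, 1920.

[12] E. Landau, "Abschätzung der Koeffizientensumme einer Potenzreihe," *Arch. Math. Phys.*, vol. 21, pp. 42–50 and 250–255, 1913.

[13] K. Fan, "Minimax theorems," *Proc. Nat. Acad. Sci. USA*, vol. 39, pp. 42–47, 1953.

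[14] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge, U.K.: Cambridge Univ. Press, 2006.

[15] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.

[16] J. A. Tropp, "Freedman's inequality for matrix martingales," *Electron. Commun. Probab.*, vol. 16, pp. 262–270, 2011.

[17] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, pp. 170–176, 1955.
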